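# Linear formulations with a guaranteed relaxation for the Synchronous Management of Energy Production and Consumption

Claude

*Autonomous unpublished manuscript*

**Abstract** A hydrogen vehicle follows a fixed tour of $M$ stations and refuels at a micro-plant whose production is scheduled over $N$ periods. Bendali, Mole Kamga, Mailfert, Quilliot and Toussaint gave an exact Mixed Integer Linear Program for this problem. We show that its integrality gap is unbounded, and we strengthen their theorem. Let the data be integer and let $R$ be the largest production of a period. For every $\varepsilon\in(0,1)$ we give an exact formulation of size $O(N^6M^2\varepsilon^{-3/2})$. Every point of its linear relaxation is a convex combination of schedules that meet all vehicle and time constraints and violate the stock bounds of the plant by at most $\varepsilon R$. For $\varepsilon<1/R$ the relaxation describes the convex hull of the feasible schedules. We then prove, without any complexity assumption, that the exponent $3/2$ is optimal for linear relaxations whose constraints do not depend on the costs, whatever polynomial factor in $N$ and $M$ is allowed.

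**Keywords:** Mixed Integer Linear Program, Synchronization, Hydrogen production, Extended formulation, Nonnegative rank.

## 1 Introduction

When hydrogen is produced locally from sunlight, the plant and the vehicle it supplies have to be scheduled together. Production rates and costs vary over time, both tanks are small, and production stops during a refueling. The Synchronous Management of Energy Production and Consumption problem ($SMEPC$) models this situation for one vehicle with a prescribed tour.

Bendali, Mole Kamga, Mailfert, Quilliot and Toussaint treated this NP-hard problem by dynamic programming [2, 3], and derived an approximation scheme by rounding states [2]. The states of [2] record the contents of both tanks. The standard translation of a dynamic program into a linear program [11] thus gives a size quadratic in the capacities, when these are comparable. In [1], the same authors give a Mixed Integer Linear Program and prove that it is exact (Theorem 3.1 of [1]). They show that its relaxation has a positive value, and they add several families of valid inequalities.

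In this paper, we give an exact formulation $MILP(\tau)$ for each integer tolerance $\tau$ with $0\le\tau<R$, where $R$ is the largest production of a period. The value of its relaxation is at least the cost of a schedule whose only defect is to violate the stock bounds of the plant by at most $\tau$. Its size is $O(N^6M^2(R/(\tau+1))^{3/2})$, which is polynomial in $N$, $M$ and $1/\varepsilon$ for $\tau=\lfloor\varepsilon R\rfloor$. For $\tau=0$ there is no integrality gap. The relaxation of [1], with all its additional inequalities, can miss this guarantee by a factor $\Omega(N)$.

We also prove that the exponent $3/2$ cannot be lowered by any cost-independent linear relaxation with this guarantee. The closest lower bounds we know concern the knapsack polytope [5, 12, 15]. That polytope has a formulation of size linear in the capacity, up to the number of items, so it cannot yield an exponent above $1$. Our proof uses the interaction between many refuelings. It builds on Yannakakis's factorization argument [14] and on lifting techniques from communication complexity [7, 8, 9, 10].

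Section 2 recalls the model. Section 3 builds the formulation and proves that it is exact. Section 4 studies its linear relaxation. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Problem description, definitions and notations

### 2.1 The model

The vehicle visits stations $0,1,\dots,M+1$ in this order, where $M\ge1$ and both $0$ and $M+1$ denote the depot. *Leg* $j$ goes from $j$ to $j+1$ and takes time $t_j$ and energy $e_j$. On any leg the vehicle may instead pass through the plant to refuel. Going from $j$ to the plant takes time $d_j$ and energy $g_j$. Going from the plant to $j$ takes $d_j^*$ and $g_j^*$. (These energies are written $\epsilon_j,\epsilon_j^*$ in [1].) Times and energies are positive and satisfy the triangle inequality.

The vehicle tank has capacity $C^{\rm Veh}$. The vehicle leaves at time $0$ with load $E_0$, where $g_0\le E_0\le C^{\rm Veh}$. It must be back by time $T_{\rm Max}=Np$ with load at least $E_0$.

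Time is divided into periods $i=0,\dots,N-1$ of length $p$. In period $i$ the plant is either idle or produces $R_i$ units, and it is idle before period $0$. Its tank has capacity $C^{\rm MP}$, holds $H_0\le C^{\rm MP}$ at the start, and must hold at least $H_0$ at the end. A refueling occupies one whole period, during which the plant is idle. The vehicle may wait for it. All these data are nonnegative integers, and $R=\max_iR_i\geq 1$.

### 2.2 The objective

Let $z_i=1$ if the plant is active in period $i$, and let $y_i=z_i(1-z_{i-1})$ with $z_{-1}=0$. Let $T$ be the return time. One minimizes

$$\sum_{i=0}^{N-1}\big(Cost^F y_i+Cost_i^Vz_i\big)+\alpha T,\tag{1}$$

where all coefficients are nonnegative.

### 2.3 Plans and tolerance

An *event* $a=(i,j)$ is a refueling in period $i(a)=i$ on leg $j$. We add a departure event $o$ and an arrival event $\bar o$, with $i(o)=-1$ and $i(\bar o)=N$. For $a=(i,j)$ and $b=(i',j')$, the following pairs are called *links* when they meet the stated conditions.

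| Pair | Time condition | Energy $c$ and its condition |
|---|---|---|
| $(o,b)$ | $\sum_{h<j'}t_h+d_{j'}\le pi'$ | $\sum_{h<j'}e_h+g_{j'}\le E_0$ |
| $(a,b)$, $j<j'$ | $p(i+1)+d^*_{j+1}+\sum_{j<h<j'}t_h+d_{j'}\le pi'$ | $g^*_{j+1}+\sum_{j<h<j'}e_h+g_{j'}\le C^{\rm Veh}$ |
| $(a,\bar o)$ | $T(a):=p(i+1)+d^*_{j+1}+\sum_{h>j}t_h\le T_{\rm Max}$ | $g^*_{j+1}+\sum_{h>j}e_h+E_0\le C^{\rm Veh}$ |

A *plan* is a chain of links $o=a_0,a_1,\dots,a_K,a_{K+1}=\bar o$, together with a vector $z\in\{0,1\}^N$ that vanishes in the refueling periods. Its *vector* is $(y,z,U,T)$, where $U_{i,j}=1$ exactly for the events of the chain and $T=T(a_K)$.

Let $\tau\ge0$ be an integer. A plan is *$\tau$-feasible* if nonnegative loads can be chosen at its refuelings so that:

- all constraints on the vehicle tank hold;
- the plant stock stays in $[-\tau,\,C^{\rm MP}+\tau]$ and ends at $H_0-\tau$ or above.

We say *feasible* for $0$-feasible. Every solution refuels at least once, and waiting after the last refueling is useless. So $SMEPC$ asks for a cheapest feasible plan. We write $\mathrm{OPT}(\tau)$ for the least cost of a $\tau$-feasible plan, or $+\infty$ if there is none.

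## 3 A Mixed Integer Linear Programming formulation

### 3.1 Elimination of the loads

Given a plan, let $c_k$ be the energy of the link $(a_k,a_{k+1})$, and let $P_k$ be the production between these two events. Put

$$Q_k=\sum_{h<k}P_h,\qquad F_k=\sum_{h<k}c_h,\qquad S_k=H_0+E_0+Q_k-F_k .$$

For $k\le K$, the number $S_k$ is the total content of the two tanks at event $a_k$.

**Lemma 3.1.** A plan is $\tau$-feasible if and only if

- (a) $P_0\le C^{\rm MP}-H_0+\tau$, and $P_k\le C^{\rm MP}+2\tau$ for $1\le k\le K$;
- (b) $S_k\ge c_k-\tau$ for $1\le k\le K$;
- (c) $S_k+P_k\le C^{\rm MP}+C^{\rm Veh}+\tau$ for $1\le k\le K$;
- (d) $S_K+P_K\ge c_K+H_0-\tau$.

In that case the loads can be chosen integer.

**Proof.** Let $W_k$ be the sum of the first $k$ loads. The requirements are $H_0+P_0\le C^{\rm MP}+\tau$, $0\le W_1\le\dots\le W_K\le Q_{K+1}+\tau$, and, for $1\le k\le K$,

$$\max\{F_{k+1}-E_0,\ H_0+Q_{k+1}-C^{\rm MP}-\tau\}\le W_k\le\min\{F_k-E_0+C^{\rm Veh},\ H_0+Q_k+\tau\}.$$

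Comparing the two lower bounds with the two upper bounds gives (b), (c), the second part of (a), and $c_k\le C^{\rm Veh}$, which holds for a link. Comparing the lower bounds on $W_K$ with $Q_{K+1}+\tau$ gives (d) and a trivial inequality. So the conditions are necessary.

Conversely, the lower bounds are nondecreasing in $k$ and the upper bounds are nonnegative. Under (a)–(d), we may therefore take for $W_k$ the maximum of $0$ and its two lower bounds. □

### 3.2 Rounded input

Fix $\tau$ with $0\le\tau<R$. Put $\Delta=1+\lfloor\tau/(2N)\rfloor$, so that $N(\Delta-1)\le\tau/2$ and $\Delta\ge(\tau+1)/(2N)$. Write $\tilde R_i=\lfloor R_i/\Delta\rfloor$, $\tilde c=\lfloor c/\Delta\rfloor$ and $v(s)=H_0+E_0+\Delta s$. The set of *levels* is

$$\mathcal I=\{s\in\mathbb Z:\ |s|\le NR/\Delta,\ \ -\tau/2\le v(s)\le C^{\rm MP}+C^{\rm Veh}+\tau/2\}.$$

Its cardinality $\Lambda$ is $O(N^2R/(\tau+1))$. For $\tau=0$ we also have $\Lambda\le C^{\rm MP}+C^{\rm Veh}+1$.

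The *cap* of a link is $\kappa=\lfloor (C^{\rm MP}-H_0)/\Delta\rfloor$ if it starts at $o$, and $\kappa=\lfloor C^{\rm MP}/\Delta\rfloor$ otherwise. For a plan, define $\tilde P_k$ as $P_k$ with the rates $\tilde R_i$, and put $s_0=0$, $s_k'=s_k+\tilde P_k$ and $s_{k+1}=s'_k-\tilde c_k$. The plan is *accepted* if, for $0\le k\le K$,

$$s_k,s_k'\in\mathcal I,\qquad v(s_k)\ge c_k-\tau/2,\qquad s_k'-s_k\le\kappa,$$

and moreover $v(s_K')\ge c_K+H_0-\tau/2$.

**Lemma 3.2.** Feasible plans are accepted, and accepted plans are $\tau$-feasible.

**Proof.** Each rounding loses between $0$ and $\Delta-1$. At most $N$ rates and $K\le N$ energies are involved, with opposite signs. Hence, for $0\le k\le K$,

$$|S_k-v(s_k)|\le\tau/2,\qquad |S_k+P_k-v(s_k')|\le\tau/2,\qquad 0\le P_k-\Delta\tilde P_k\le\tau/2 .$$

So an accepted plan satisfies (a)–(d).

A feasible plan satisfies (a)–(d) with tolerance $0$. It also satisfies (b) and (c) for $k=0$, because $c_0\le E_0\le C^{\rm Veh}$. The same estimates then give every acceptance condition except $|s_k|,|s_k'|\le NR/\Delta$. These last bounds follow from $F_K\le Q_{K+1}\le NR$, a consequence of (d). □

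### 3.3 Variables and constraints

Only the cap involves both $s_k$ and $s_k'$. Far from the cap, it is enough to remember $s_k$ approximately. Near the cap, there are few pairs $(s_k,s_k')$. We treat the two cases separately.

**Production.** A *grid* for the link $(a,b)$ over a set $J$ of integers has nodes $(i,s,\omega)$ with $i(a)<i\le i(b)$, $s\in J$ and $\omega\in\{0,1\}$. Its *arcs of period $i$* are

$$(i,s,\omega)\to(i+1,\,s+\omega'\tilde R_i,\,\omega'),\qquad\omega'\in\{0,1\},$$

whenever both ends exist. Its *entry* $s$ is the node $(i(a)+1,s,0)$. Its *exit* $s$ is an extra node that receives arcs from $(i(b),s,0)$ and $(i(b),s,1)$.

**Vehicle.** The *main network* has a source $(o,0)$, a sink, and a node $(a,s)$ for each refueling event $a$ and level $s$. Consider a link $(a,b)$ with energy $c$ and cap $\kappa$.

- A level $s$ is a *start* if the node $(a,s)$ exists and $v(s)\ge c-\tau/2$.
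- If $b\ne\bar o$, a level $s'$ is an *end* if $s'-\tilde c\in\mathcal I$. Its *head* is $(b,s'-\tilde c)$.
- If $b=\bar o$, a level $s'$ is an *end* if $v(s')\ge c+H_0-\tau/2$. Its head is the sink.

**Synchronization.** Cut $\mathcal I$ into $O(\sqrt\Lambda)$ intervals of at most $L=\lceil\sqrt\Lambda\rceil$ levels. For each link, add the following.

1. For each interval, with least element $\underline s$, a grid over $\mathcal I$. For each start $s$ in the interval, an arc joins $(a,s)$ to entry $s$. For each end $s'\le\underline s+\kappa$, an arc joins exit $s'$ to the head of $s'$.
2. For each start $s$ and end $s'$ with $\max(0,\kappa-L+1)\le s'-s\le\kappa$, a *jump arc* of *length* $s'-s$ from $(a,s)$ to the head of $s'$.
3. One *side grid* over $\{0,\dots,\Lambda-1\}$, kept outside the main network.

There is a nonnegative variable for each arc. The *flow system* (F) consists of the following constraints.

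- The main network carries a unit flow from the source to the sink.
- In each side grid, flow is conserved except at entry $0$ and at the exits. Exit $P$ receives as much flow as is carried by all jump arcs of length $P$ of that link.
- $z_i$ is the total flow on the arcs of period $i$ with $\omega'=1$, over all grids. Likewise $y_i$ is the total flow on those with $\omega=0$ and $\omega'=1$.
- $U_{i,j}$ is the flow entering the nodes $((i,j),s)$, $s\in\mathcal I$.
- $T$ is the sum over $a$ of $T(a)$ times the flow that enters the sink through the link $(a,\bar o)$.

**Lemma 3.3.** The projection of (F) on $(y,z,U,T)$ is the convex hull of the vectors of the accepted plans.

**Proof.** Take an accepted plan and one of its links. If $s_k'-s_k\le\kappa-L+1$, then $s_k'\le\underline s+\kappa$ for the interval containing $s_k$, and we route the plan through the grid of that interval. Otherwise we use a jump arc, and route the production through the side grid. This gives a solution of (F) with the vector of the plan.

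Conversely, take a solution of (F). All the networks are acyclic. The main flow is therefore a convex combination of source–sink paths, and each side flow is a weighted sum of paths from entry $0$ to the exits. Draw a main path according to its weight. For each jump arc on it, of length $P$ say, draw a side path of that link ending at exit $P$, with probability proportional to its weight. By the constraint on the exits, every arc is used with probability equal to its flow.

Each outcome is an accepted plan. Indeed, the cap holds on a jump arc by definition, and in a grid because $s'\le\underline s+\kappa\le s+\kappa$. Activations are counted correctly, since the plant is idle before period $0$ and during each refueling. So $(y,z,U,T)$ is the expected vector of an accepted plan. □

### 3.4 The formulation $MILP(\tau)$

The program $MILP(\tau)$ minimizes (1) subject to (F), to $z$ and $U$ being binary, and to the tank constraints below. These are adapted from [1], and hold for $0\le i<N$ and $0\le j\le M$.

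$$x_j=\sum_iU_{i,j},\qquad L_j=\sum_im_{i,j},\qquad 0\le m_{i,j}\le C^{\rm Veh}U_{i,j},\tag{2}$$

$$V^{\rm MP}_{i+1}=V_i^{\rm MP}+R_iz_i-\sum_jm_{i,j},\qquad 0\le V_{i+1}^{\rm MP}\le C^{\rm MP},\qquad V_N^{\rm MP}\ge V_0^{\rm MP}=H_0,\tag{3}$$

$$V^{\rm Veh}_{j+1}=V^{\rm Veh}_j-e_j+(e_j-g_j-g^*_{j+1})x_j+L_j,\qquad V^{\rm Veh}_{M+1}\ge V_0^{\rm Veh}=E_0,\tag{4}$$

$$0\le V_j^{\rm Veh}-g_jx_j\le C^{\rm Veh}-L_j.\tag{5}$$

**Theorem 3.4.** Let $0\le\tau<R$. The vectors $(y,z,U,T)$ of the solutions of $MILP(\tau)$ are exactly the vectors of the feasible plans. In particular, $MILP(\tau)$ is feasible if and only if $SMEPC$ is, and their optimal costs are equal. The constraints do not depend on the costs, and the number of variables and constraints is

$$O(N^3M^2\Lambda^{3/2})=O\!\left(N^6M^2\Big(\frac R{\tau+1}\Big)^{3/2}\right).$$

**Proof.** A feasible plan satisfies (F) by Lemmas 3.2 and 3.3, and its loads satisfy (2)–(5).

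Conversely, the vector of a solution is a convex combination of vectors of plans. Since $(z,U)$ is binary, all these plans have the same $(z,U)$, so they coincide. Constraints (2)–(5) say that this plan is feasible.

There are $O(N^2M^2)$ links. Each has $O(\sqrt\Lambda)$ grids of size $O(N\Lambda)$, and at most $\Lambda L$ jump arcs. □

## 4 Linear relaxation

Let $Z(\tau)$ be the optimal value of the linear relaxation of $MILP(\tau)$.

**Theorem 4.1.** Let $0\le\tau<R$. In every solution of the relaxation, $(y,z,U,T)$ is a convex combination of vectors of $\tau$-feasible plans. Hence

$$\mathrm{OPT}(\tau)\le Z(\tau)\le\mathrm{OPT}(0).$$

For $\tau=0$, the relaxation projects onto the convex hull of the vectors of the feasible plans, and its size is $O(N^3M^2(C^{\rm MP}+C^{\rm Veh})^{3/2})$.

**Proof.** The first statement follows from Lemmas 3.2 and 3.3. By Theorem 3.4 and convexity, the projection contains the convex hull of the feasible plans. The size follows from the bound on $\Lambda$. □

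A cheapest accepted plan can be found with $O(N^3M^2\Lambda^{3/2})$ arithmetic operations. One computes shortest paths in the side grids, charges their costs to the jump arcs, and computes a shortest path in the main network. If the instance is feasible, this plan is $\tau$-feasible and costs at most $\mathrm{OPT}(0)$.

### 4.1 A family of instances

Consider items with positive integer weights, partitioned into $K\ge2$ classes, and positive integers $C$ and $B$. The *grouped knapsack set* $\mathcal K$ consists of the sets of items that have weight at most $C$ in each class and total weight at least $B$.

**Lemma 4.2.** Let the integer $\ell$ exceed $K$ and the size of every class, and let $\mu=2K(\tau+1)$. There is an instance with $M=K-1$, $N=K(2\ell+1)$, $C^{\rm MP}=\mu C$ and $C^{\rm Veh}=2\mu B$ with the following properties.

1. The periods of positive rate are the items, and their rates are $\mu$ times their weights.
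2. The active items of any $\tau$-feasible plan form a member of $\mathcal K$.
3. Every member of $\mathcal K$ of total weight $B$ is the set of active periods of a feasible plan.

**Proof.** Take $p=1$, $d_j=d_j^*=\ell$, $t_j=2\ell$, $g_j=g_j^*=(\tau+1)B$ and $e_j=2(\tau+1)B$. Take $H_0=0$ and $E_0=\mu B$. For $0\le j<K$, place class $j$ among the periods $2j\ell+1,\dots,(2j+1)\ell-1$. All other rates are $0$.

The time conditions force a refueling on leg $j$ into a period between $(2j+1)\ell$ and $(2j+1)\ell+K-1$. So no refueling interrupts a class, and each class produces at most $\mu C+2\tau$ in a $\tau$-feasible plan. Every tour consumes $\mu B$, so the total production is at least $\mu B-\tau$. Since $\mu>2\tau$, property 2 follows.

For property 3, refuel on each leg $j$ in period $(2j+1)\ell+j$, and empty the plant each time. □

**Proposition 4.3.** For all $n\ge1$ and $\tau\ge0$, there is an instance with $N=O(n)$ and $Z(\tau)=\mathrm{OPT}(0)=n$ on which the relaxation of [1], with all the additional inequalities of [1], has value at most $1$.

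**Proof.** Apply Lemma 4.2 with $B=1$, $C=n$, a first class of $n$ items of weight $1$ in periods $1,\dots,n$, and an empty second class. Let $Cost^F=n$, and let all other costs be $0$. A $\tau$-feasible plan needs an activation, and one active period suffices for feasibility. So $Z(\tau)=\mathrm{OPT}(0)=n$.

In the solution given by property 3, replace the production by $z_1=\dots=z_n=y_1=1/n$ and recompute the plant stocks. Constraints (2)–(12) of [1] still hold. The only other constraints of [1] that involve $y$ or $z$ are its inequalities (46)–(49). Their left-hand sides equal $\mu$, the consumption of the whole tour, so they hold too. This point costs $1$. □

## 5 Structural study

### 5.1 Accurate relaxations

A *$\tau$-accurate relaxation* of an instance is a linear system in $(y,z,U,T)$ and any further variables, independent of the costs, such that:

- the vector of every feasible plan extends to a solution;
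- for all nonnegative costs, (1) is at least $\mathrm{OPT}(\tau)$ on every solution.

Theorem 4.1 provides such a system.

**Theorem 5.1.** Let $0<\delta<1$ and $\tau\ge0$. There are instances with $R/(\tau+1)$ arbitrarily large and $M\le N\le(R/(\tau+1))^\delta$, for which every $\tau$-accurate relaxation has at least

$$\Big(\frac{C^{\rm MP}+C^{\rm Veh}}{\tau+1}\Big)^{3/2-\delta}\ \ge\ \Big(\frac R{\tau+1}\Big)^{3/2-\delta}$$

inequalities.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. Sections 5.2–5.4 build a matrix of nonnegative rank about $q^{3n}$. Section 5.5 realizes it by costs on a grouped knapsack set with weights about $q^{2n}$. As in the Tseitin matrices of Göös, Jain and Watson [7], the starting point is the number of violated conditions, minus one, in an unsatisfiable system.

From here on, letters such as $d,e,t,x,V,W$ lose their earlier meaning. Fix $\theta\in(0,1/3]$ and put $w=\lceil1/\theta\rceil$. Number the edges of the complete graph on $[w]=\{1,\dots,w\}$ from $1$ to $E$. Fix a prime $q$ with $q^\theta\ge2E$. Let $\mathbb F$ be the field with $q$ elements, and let $\psi$ be a nontrivial additive character of $\mathbb F$. Put

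$$m=\lceil12/\theta^2\rceil,\qquad\eta=\frac1{8E},\qquad\gamma=\frac{\eta}{2^{E+2}} .$$

Means are uniform unless stated otherwise, and $\|\cdot\|$ is the maximum norm.

### 5.2 A signed weight

For $k$ large, there is a function $\zeta\ge0$ of mean $1$ on $\mathbb F^k$ whose support $Z$ has at most $k^2$ points and whose nontrivial Fourier coefficients have modulus at most $\gamma q^{-m}$. Indeed, take the empirical density of $k^2$ independent uniform points. By Hoeffding's inequality, it fails with probability at most $4q^k\exp(-k^2\gamma^2q^{-2m}/4)$.

Fix such a $k$ with $k^{2E}<q^k$, and choose $a\in\mathbb F^k$ that is not a sum of $E$ elements of $Z$. Fourier expansion gives, for every subspace $W\subseteq\mathbb F^k$ of dimension at most $m$,

$$\big|\text{mean of }\zeta-1\text{ on any coset of }W^\perp\big|\le\gamma.\tag{6}$$

Let $G=(\mathbb F^k)^E$. Let $\mathcal S$ be the family of edge sets that leave some vertex uncovered. For $x\in G$ define

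$$f_S(x)=\prod_{e\in S}(\zeta(x_e)-1),\qquad f=\sum_{S\in\mathcal S}f_S,\qquad \iota(x)=q^k\,\mathbf 1\Big[\sum_ex_e=a\Big],\qquad\varphi=\iota\cdot(f+\eta),$$

$$\sigma_0(x)=\sum_e\mathbf 1[x_e\notin Z]+\mathbf 1\Big[\sum_ex_e\ne a\Big]-1 .$$

By the choice of $a$, we have $0\le\sigma_0\le E$.

A subgroup of $G$ is *good* if $\varphi$ has nonnegative mean on each of its cosets. For a vertex $i$, let $\mathrm{St}(i)$ be the subgroup of vectors supported on the edges at $i$. For subspaces $V\subseteq\mathbb F^{E-1}$ and $W\subseteq\mathbb F^k$, let

$$G(V,W)=\Big\{x\in(W^\perp)^E:\ \sum_ex_e=0,\ \ \sum_{e<E}c_ex_e=0\text{ for all }c\in V\Big\}.$$

**Lemma 5.2.**

1. Each $\mathrm{St}(i)$ is good.
2. The mean of $(\varphi+\eta)\sigma_0$ is at most $-3/4$.
3. $G(V,W)$ is good if $\dim V\le1$ and $\dim W\le m$.

**Proof.** Average $\iota f_S$ over the coordinates of the edges at $i$. If $S$ does not cover $i$, the result is $f_S$. Otherwise $S$ leaves some $j\ne i$ uncovered. Averaging over the coordinate of the edge $ij$ turns $\iota$ into $1$, and then averaging over an edge of $S$ at $i$ gives $0$. So $\iota f$ averages to $\prod_{e\not\ni i}\zeta(x_e)\ge0$. This proves 1.

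Since $w\ge3$, every edge avoids some vertex. The same formula thus shows that $\iota f$ has mean $1$, and that $\iota f\cdot\mathbf 1[x_e\notin Z]$ has mean $0$. As $\iota$ vanishes when $\sum_e x_e\neq a$, the mean of $\iota f\sigma_0$ is $-1$. The mean of $\eta(\iota+1)\sigma_0$ is at most $2\eta E=1/4$. This proves 2.

For 3, a subgroup that contains a good one is good, so we may assume that $V$ is spanned by some $c\ne0$. Put $c_E=0$, so that $c$ is not constant. Fix a coset of $G(V,W)$, and denote means on it by $\langle\cdot\rangle$. Since $\iota$ is constant on the coset, it suffices to prove $\langle f\rangle\ge-\eta$.

Call $S\in\mathcal S$ *special* if $c$ is constant outside $S$. If $S$ is not special, two coordinates outside $S$ can be used to solve the two equations of $G(V,W)$. The subgroup then projects onto $(W^\perp)^S$. By (6), $|\langle f_S\rangle|\le\gamma$ unless $S=\emptyset$. The sets that are not special therefore contribute at least $1-\eta/4$.

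Suppose that special sets exist. The complements of any two members of $\mathcal S$ intersect, because each contains all the edges at some vertex. So $c$ takes the same constant value outside all special sets. Subtract this constant from all $E$ coordinates of $c$, which does not change the subgroup. Let $S_0\neq\emptyset$ be the support of the new $c$. The special sets are now the members of $\mathcal S$ that contain $S_0$, and $S_0$ is one of them.

For such a set $S$, the projection of the subgroup on $S$ is the product of its projection on $S_0$ with $(W^\perp)^{S\setminus S_0}$. By (6), the special sets contribute $(1+\eta')\langle f_{S_0}\rangle$ in total, where $|\eta'|\le\eta/4$. Moreover,

$$\sum_{S\subseteq S_0}f_S=\prod_{e\in S_0}\zeta(x_e)\ge0,$$

and the proper subsets of $S_0$ are not special. Hence $\langle f_{S_0}\rangle\ge-1-\eta/4$. We conclude that $\langle f\rangle\ge1-\eta/4-(1+\eta/4)^2\ge-\eta$. □

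### 5.3 Splitting into blocks

To keep the number of periods small, we replace $\sigma_0$ by a sum of terms that each read a small part of their input. An element $x\in G^d$ has *blocks* $x_b=(x_{e,b})_e$ for $b\in[d]$. We write $\bar x=\sum_bx_b$.

**Lemma 5.3.** There are integers $D$ and $d\ge(D+1)/\theta$, and functions $\sigma:G^d\to\mathbb Z_{\ge0}$ and $\Psi:G^d\to\mathbb R$, with the following properties.

1. $\sigma$ is a sum of integer-valued terms. Each term depends only on $(x_{e,b})_{b\in J}$ for one edge $e$, or only on $(\sum_ex_{e,b})_{b\in J}$, for some $J$ with $|J|\le D+1$.
2. The mean of $\Psi\sigma$ is at most $-1/4$.
3. If at least $\theta d/2$ of the subgroups $G_1,\dots,G_d$ of $G$ are good, then $\Psi$ has positive mean on every coset of $G_1\times\dots\times G_d$.

**Proof.** We choose a large number $A$, then $D$, and finally any $d\ge\max(A,(D+1)/\theta)$. Put $\rho=A/d$. Let $\omega=\rho+(1-\rho)|G|\mathbf 1_{\{0\}}$. This is the density of an element of $G$ that is uniform with probability $\rho$ and zero otherwise. Define

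$$\Psi(x)=(\varphi(\bar x)+\eta)\prod_b\omega(x_b).$$

*Property 3.* Let $\nu$ be the number of subgroups of $G$. Some good subgroup $G'$ occurs at least $\theta d/(2\nu)$ times among the $G_b$. Draw $x$ from the given coset with probability proportional to $\prod_b\omega(x_b)$. The blocks are independent. Since $\rho\le\omega\le|G|$, each block can be drawn by first tossing a coin of success probability $\rho/|G|$, and choosing it uniformly in its coset in case of success.

If the coin succeeds in a block with $G_b=G'$, then $\bar x$ is uniform on a coset of $G'$, conditionally on all the coins and the other blocks. The expectation of $\varphi(\bar x)$ is therefore at least $-\|\varphi\|\exp(-A\theta/(2\nu|G|))$. This exceeds $-\eta$ for $A$ large.

*Properties 1 and 2.* Under the density $\prod_b\omega(x_b)$, the sum $\bar x$ is uniform outside an event of probability at most $e^{-A}$. By Lemma 5.2, the mean of $\Psi(x)\sigma_0(\bar x)$ is at most $-1/2$ for $A$ large. Fix $A$.

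Each of the $E+1$ indicators in $\sigma_0(\bar x)$ is a function $\phi(v_1,\dots,v_d)$, where $v_b=x_{e,b}$ or $v_b=\sum_ex_{e,b}$. Let $v_J$ be $v$ with the blocks outside $J$ set to zero, and let

$$\phi_J(v)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\phi(v_{J'}).$$

Then $\phi=\sum_J\phi_J$ and $|\phi_J|\le2^{|J|}$. Also $\phi_J(v)=0$ unless $v_b\ne0$ for all $b\in J$. Let $s$ be the number of nonzero $v_b$, and put

$$\phi^+=\sum_{|J|\le D}\phi_J+3^{D+1}\binom s{D+1}.$$

This is a sum of terms that read at most $D+1$ blocks. If $s\le D$, then $\phi^+=\phi$. If $s>D$, the inequality $\binom sj\le\binom s{D+1}\binom{D+1}j$ bounds the first sum by $(3^{D+1}-1)\binom s{D+1}$ in modulus. In both cases,

$$0\le\phi^+-\phi\le2\cdot3^{D+1}\binom s{D+1}.$$

Let $\sigma$ be obtained from $\sigma_0(\bar x)$ by replacing each $\phi$ by $\phi^+$. It is nonnegative and has property 1. Under $\prod_b\omega(x_b)$, the expectation of $\binom s{D+1}$ is at most $A^{D+1}/(D+1)!$. So the replacement changes the mean of $\Psi\sigma_0$ by at most

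$$2(E+1)\|\varphi+\eta\|\,\frac{(3A)^{D+1}}{(D+1)!},$$

which is below $1/4$ for $D$ large. □

### 5.4 A matrix of large nonnegative rank

Everything chosen so far depends only on $\theta$ and is now constant. Let $h\to\infty$, and put $n=whd$.

- A *row* consists of matrices $\Phi_b\in\mathbb F^{k\times wh}$ and arbitrary tables $\beta_{e,b}:\mathbb F^h\times\mathbb F^h\to\mathbb F^k$, for all edges $e$ and all $b\in[d]$.
- A *column* consists of vectors $u_{i,b}\in\mathbb F^h$ for $i\in[w]$, and vectors $t_{e,b}\in\mathbb F^{wh}$ with $\sum_et_{e,b}=0$, for all $b\in[d]$.

Thus $u$ and each $t_e=(t_{e,b})_b$ have $n$ coordinates. A row and a column define $x\in G^d$ by

$$x_{e,b}=\Phi_bt_{e,b}+\beta_{e,b}(u_{i,b},u_{j,b})\qquad(e=ij,\ i<j).\tag{7}$$

Let $\Sigma$ be the matrix with entries $\sigma(x)$.

Let $T_b$ be the matrix with columns $t_{1,b},\dots,t_{E-1,b}$. We use two kinds of *patterns*, each ordered by inclusion.

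- A row pattern is a list of subspaces $W_b\subseteq\mathbb F^k$. Its *outcome* is the list of the $\lambda^{\top}\Phi_b$ for $\lambda\in W_b$. Its *length* is $wh\sum_b\dim W_b$.
- A column pattern is a set $I\subseteq[w]\times[d]$ with a list of subspaces $V_b\subseteq\mathbb F^{E-1}$. Its outcome is the list of the $u_{i,b}$ for $(i,b)\in I$ and the $T_bc$ for $c\in V_b$. Its length is $h|I|+wh\sum_b\dim V_b$.

A pattern of length $\ell$ has $q^\ell$ outcomes, equally frequent among all rows or all columns. The *density* of a set of rows or columns is its proportion among all of them. The next lemma is the density-restoring partition of [9] (see also [8, 10]), with subspaces in place of coordinates.

**Lemma 5.4.** Let $0<s<1$ and $\xi>0$. Any set of rows, or of columns, can be partitioned into a set of density at most $\xi$ and *pieces* of density at least $\xi^{1/(1-s)}$. Each piece has a pattern, of length $\ell$ say, such that:

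- $q^{-(1-s)\ell}>\xi$, and the outcome of the pattern is constant on the piece;
- for a larger pattern of length $\ell+\ell'$, every outcome has frequency at most $q^{-s\ell'}$ in the piece.

**Proof.** While the remaining set has density above $\xi$, choose a maximal pattern among those that have an outcome of frequency at least $q^{-s\ell}$ in that set, $\ell$ being their length. The empty pattern qualifies. Remove the elements with this outcome as a piece. Its density is above $\xi q^{-s\ell}$ and at most $q^{-\ell}$, which gives the two numerical bounds. Maximality gives the last property. □

**Lemma 5.5.** The nonnegative rank of $\Sigma$ is $\Omega(q^{3(1-\theta)^2n})$.

**Proof.** Put $\xi=q^{-3(1-\theta)^2n}$. We first prove that, for $h$ large, every set $\mathcal A$ of rows and every set $\mathcal B$ of columns satisfy

$$\text{mean of }\ \Psi(x)\,\mathbf 1_{\mathcal A\times\mathcal B}\ \ge\ -2\xi\|\Psi\| .\tag{8}$$

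Apply Lemma 5.4 to $\mathcal A$ with $s=1-\theta/2$, and to $\mathcal B$ with $s=\theta$. It suffices to show that $\Psi(x)$ has nonnegative mean on the product of a row piece and a column piece. Their patterns $(W_b)$ and $(I,(V_b))$ have lengths less than $6n/\theta$ and $3(1-\theta)n$ respectively.

If $(i,b)\notin I$ for some $i$, let $G_b=\mathrm{St}(i)$ for one such $i$. Otherwise let $G_b=G(V_b,W_b)$. By Lemma 5.2, $G_b$ can fail to be good in only two ways.

- Every $(i,b)$ lies in $I$ and $\dim V_b\ge2$. Such a block contributes at least $3wh$ to the length, so there are fewer than $(1-\theta)d$ of them.
- $\dim W_b>m$. There are fewer than $6d/(\theta m)\le\theta d/2$ such blocks.

So at least $\theta d/2$ of the $G_b$ are good. Let $\overline\Psi$ be the average of $\Psi$ over the cosets of $\prod_bG_b$. By Lemma 5.3, $\overline\Psi$ is positive. It is bounded below by a positive constant, since $G^d$ is a fixed finite group. The difference $\Psi-\overline\Psi$ is a combination, with bounded coefficients, of the characters

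$$\chi(x)=\psi\Big(\sum_{e,b}\lambda_{e,b}^{\top}x_{e,b}\Big)$$

that are nontrivial on $\prod_bG_b$. It remains to show that each such character has mean $o(1)$ on the product of the two pieces, uniformly in the pieces.

*Case 1: some $\lambda_{e,b}\ne0$, where $e$ has an endpoint $i$ with $(i,b)\notin I$.* Fix all of a row except the table $\beta_{e,b}$. The mean of $\chi$ over the column piece has the form $\sum_vc_v\,\psi(\lambda_{e,b}^{\top}\beta_{e,b}(v))$, where $|c_v|$ is at most the frequency of the argument $v$. By Lemma 5.4 these frequencies are at most $q^{-\theta h}$, so $\sum_v|c_v|^2\le q^{-\theta h}$.

For a uniform table, the terms are independent and have mean zero. By Hoeffding's inequality, the sum exceeds $q^{-\theta h/4}$ in modulus for at most a fraction $4\exp(-q^{\theta h/2}/4)$ of all rows. The row piece has density at least $\xi^{2/\theta}=q^{-O(h)}$, so these rows are a fraction $o(1)$ of it.

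*Case 2: otherwise.* All the tables involved in $\chi$ are read at arguments that are constant on the column piece. So they contribute a factor that depends only on the row. The other factor is $\psi(\sum_b\operatorname{tr}(C_b^{\top}\Phi_bT_b))$, where $C_b$ has columns $\lambda_{e,b}-\lambda_{E,b}$ for $e<E$.

Let $r_b$ be the rank of the image of $C_b$ in $(\mathbb F^k/W_b)\otimes(\mathbb F^{E-1}/V_b)$. In this case $\chi$ is trivial on every $G_b$ of the form $\mathrm{St}(i)$, so it is nontrivial on some $G(V_b,W_b)$. Dropping the last coordinate identifies that subgroup with $W_b^\perp\otimes V_b^\perp$. Hence $r=\sum_br_b\ge1$. Write

$$C_b\equiv\sum_{j=1}^{r_b}\lambda_{bj}c_{bj}^{\top}\pmod{W_b\otimes\mathbb F^{E-1}+\mathbb F^k\otimes V_b},$$

with the $\lambda_{bj}$ independent modulo $W_b$ and the $c_{bj}$ independent modulo $V_b$. On the two pieces, the part in $W_b\otimes\mathbb F^{E-1}$ contributes a function of the column only, and the part in $\mathbb F^k\otimes V_b$ a function of the row only. Up to such factors of modulus one, $\chi=\psi(X\cdot Y)$, where $X=(\lambda_{bj}^{\top}\Phi_b)$ and $Y=(T_bc_{bj})$ lie in $\mathbb F^{rwh}$.

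By Lemma 5.4, the values of $X$ have frequency at most $q^{-(1-\theta/2)rwh}$, and those of $Y$ at most $q^{-\theta rwh}$. The matrix $(\psi(X\cdot Y))_{X,Y}$ has operator norm $q^{rwh/2}$. So the mean of $\chi$ has modulus at most

$$\big(q^{rwh}\,q^{-(1-\theta/2)rwh}\,q^{-\theta rwh}\big)^{1/2}=q^{-\theta rwh/4}=o(1).$$

This proves (8).

We finish with the hyperplane separation argument, as in [13]. Suppose that $\Sigma$ is a sum of $r'$ nonnegative rank-one matrices. Each of them is $\|\sigma\|$ times a convex combination of matrices $\mathbf 1_{\mathcal A\times\mathcal B}$. For a uniform row and column, $x$ is uniform in $G^d$, because the tables are uniform. Lemma 5.3 and (8) give $-1/4\ge-2r'\xi\|\Psi\|\|\sigma\|$. Hence $r'=\Omega(1/\xi)$. □

### 5.5 Encoding by production periods

The next lemma uses Behrend's spheres [6] to enforce consistency within a subset sum, an idea of Abboud, Bringmann, Hermelin and Shabtay [4].

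**Lemma 5.6.** Fix finitely many variables and $g$ subsets of them, called *scopes*, that cover all the variables. Let the variables have finite domains whose sizes have product $Q$. An *item* is a scope together with an assignment of its variables.

There is $\Gamma_0=O(Q^{1+\theta})$ such that, for every integer $\Gamma\ge\Gamma_0$, one can choose integer item weights at least $\Gamma$ and a target below $(g+1)\Gamma$ with the following property. A set of items has the target weight if and only if it consists of the $g$ restrictions of one assignment of all the variables.

**Proof.** Fix an integer $r\geq3$ with $r/(r-2)\le1+\theta$. The vectors of $\{0,\dots,s-1\}^r$ have at most $rs^2$ different Euclidean norms. So the $Q_v$ values of a variable $v$ can be encoded by distinct vectors of equal norm, with $s=s_v=\lceil(rQ_v)^{1/(r-2)}\rceil$.

We write numbers with one digit of radix $g+1$ for each scope, and $r$ digits of radix $g^2s_v$ for each variable $v$. Let $\Gamma_0$ be the product of the radices. If $v$ lies in $\lambda_v+1$ scopes, designate one of them.

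An item has a $1$ in the digit of its scope. If it gives $v$ the code $c$, its digits for $v$ are $\lambda_v((s_v-1)\mathbf 1-c)$ when its scope is the designated one, and $c$ otherwise. Its other digits are $0$. The target has $1$ in each scope digit and $\lambda_v(s_v-1)$ in each digit of $v$. Finally, add $\Gamma$ to each item and $g\Gamma$ to the target.

No carry occurs in a sum of at most $g$ of the original numbers, so such a sum is below $\Gamma$. A set of target weight therefore has exactly $g$ items, one for each scope. The digits of $v$ then say that the designated code is the average of the other codes, if there are any. As all codes have the same norm, they coincide. The converse is immediate. □

**Lemma 5.7.** There is a grouped knapsack set $\mathcal K$ with $O(q^{2\theta n})$ classes of $O(q^{\theta n})$ items, with $C=O(q^{(2+4\theta)n})$, and with largest weight between $q^n$ and $C$, that has the following properties.

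1. Each column of $\Sigma$ has an associated member of $\mathcal K$ of total weight $B$.
2. Each row of $\Sigma$ has an associated affine function of $z$, whose linear coefficients are nonnegative integers. This function is nonnegative on $\mathcal K$, and its values at the members associated with the columns are the entries of the row.

**Proof.** We apply Lemma 5.6 twice. Below, $J$ ranges over the subsets of $[d]$ with $1\le|J|\le D+1$.

- The *$u$-items* have variables $u_{i,b}$, and scopes $[w]\times J$ and $e\times[d]$ for each edge $e$. Call their weights $a'$ and their target $B'$. Every weight is at most $B'$.
- The *$t$-items* have as variables the $d$ blocks of a vector $t\in\mathbb F^n$, and scopes $J$. Call their weights $a''$ and their target $B''$. We choose $\Gamma$ so that every weight exceeds $B'$.

Both targets can be taken $O(q^{(1+\theta)n})$.

Let $\mathrm{num}(t)$ be the number whose digits in base $2Eq$ are the $n$ coordinates of $t$, read in $\{0,\dots,q-1\}$. It is a sum of $d$ contributions, one for each block. There will be $K=Eq^{2n/w}+1$ classes. Put

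$$\Theta=K(2Eq)^n,\qquad C=(B''+1)\Theta-1,\qquad B_0=\sum_{j<n}Eq\,(2Eq)^j .$$

There is one class for each $u$-item $\pi$ with a scope $e\times[d]$. It contains:

- a *filler* of weight $\Theta(B''-a'(\pi))$;
- a copy of each $t$-item, of weight $\Theta a''$, increased by the contribution to $\mathrm{num}$ of its block if its scope is a single block.

The last class contains the other $u$-items, with weights $\Theta a'$. For each $j<n$, it also contains $E$ *carry items* of weight $q(2Eq)^j$. Let $B$ be $\Theta B'+B_0$ plus the total weight of the fillers. The stated sizes follow from $1/w\le\theta$, $(D+1)/d\le\theta$ and $2E\le q^\theta$.

A filler together with any $t$-item weighs more than $C$. So in each class but the last, the members of $\mathcal K$ satisfy

$$B''z_{\rm filler}+\sum_{t\text{-items }i}a''(i)\,z_i\le B''.\tag{9}$$

The *defect* of a member of $\mathcal K$ is the sum of the slacks of the inequalities (9), plus its total weight minus $B$. It is an affine function of $z$ with nonnegative integer values on $\mathcal K$.

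Suppose that the defect is zero. Then each class $\pi$ either holds its filler alone, or holds the items of one vector $t$. In the second case we call it *active*, and its weight exceeds that of its filler by $\Theta a'(\pi)+\mathrm{num}(t)$. The numbers $\mathrm{num}(t)$ and the carry items add up to less than $\Theta$. So the equation for the total weight splits into two equations.

First, the active classes and the chosen $u$-items of the last class have total $a'$-weight $B'$. By Lemma 5.6 they come from one assignment $u$. In particular, each edge $e$ has exactly one active class, and we call its vector $t_e$.

Second, $\sum_e\mathrm{num}(t_e)$ and the chosen carry items add up to $B_0$. Each digit sum is below $2Eq$, so this equation holds digit by digit. Hence $\sum_et_e=0$ in $\mathbb F^n$.

A member of zero defect thus defines a column. Conversely, every column arises in this way: a suitable number of carry items brings each digit sum to $Eq$, and every class then weighs at most $C$. This gives property 1.

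Now fix a row, and consider the terms of $\sigma$ in Lemma 5.3. By (7), a term in $(x_{e,b})_{b\in J}$ is determined by the active class of $e$ and its chosen item of scope $J$. A term in $(\sum_ex_{e,b})_{b\in J}$ does not depend on $t$, since $\sum_et_{e,b}=0$. It is determined by the chosen $u$-item of scope $[w]\times J$. So some affine function with integer coefficients equals $\sigma(x)\ge0$ on all members of zero defect.

Adding a large multiple of the defect makes this function nonnegative on $\mathcal K$. Adding then a large multiple of the total weight minus $B$ makes its linear coefficients nonnegative. Neither step changes it where the defect is zero. □

**Proof of Theorem 5.1.** Choose $\theta$ so that $4\theta<\delta$ and $3(1-\theta)^2>(2+8\theta)(3/2-\delta)$. Apply Lemma 4.2 to the set of Lemma 5.7, with $\ell=O(q^{2\theta n})$. Since $B\le KC$, the resulting instance satisfies

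$$M\le N=O(q^{4\theta n}),\qquad q^n\le\frac R{\tau+1}\le\frac{C^{\rm MP}+C^{\rm Veh}}{\tau+1}=O(q^{(2+8\theta)n}).$$

Take a $\tau$-accurate relaxation with $r$ inequalities. Each column of $\Sigma$ gives a feasible plan, and hence a solution of the relaxation.

For a row, use the linear coefficients of its affine function as production costs, and set all other costs to zero. By Lemma 4.2, the function is nonnegative on all $\tau$-feasible plans. By accuracy, it is nonnegative on the whole relaxation. By Farkas's lemma, it equals there a nonnegative constant plus a nonnegative combination of the $r$ slacks.

Evaluating at the solutions given by the columns, as in [14], shows that $\Sigma$ has nonnegative rank at most $r+1$. Lemma 5.5 gives $r=\Omega(q^{3(1-\theta)^2n})$, and the theorem follows for $h$ large. □

## 6 Conclusion

For every integer tolerance $\tau<R$, $SMEPC$ has an exact mixed integer formulation whose relaxation lies between the convex hulls of the feasible plans and of the $\tau$-feasible plans. Up to polynomial factors in $N$ and $M$, its size is $(R/(\tau+1))^{3/2}$. No cost-independent linear relaxation with this guarantee has a smaller exponent.

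The powers of $N$ and $M$ have not been optimized, and we report no computational experiments. Reducing these powers, or generating the grids only when they are needed, is the natural next step toward practical use.
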